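\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\mean}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\de}{{\rm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\M}{\mathcal M}
\newcommand{\Mb}{\overline{\mathcal M}}
\newcommand{\real}{\operatorname{Re}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\begin{document}

\title[A trichotomy for Wiener--Hopf factors]{A trichotomy for Wiener--Hopf factors and its application to the single server queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the Wiener--Hopf factors of a random walk have a closed form, assuming that the increment transform is analytic on a vertical line outside a finite set. A formula may contain any functions meromorphic in the plane outside that set, and countably many other functions fixed in advance. There are three cases: the factors are finite products; they are given by one quadrature and are not elementary; or they satisfy no algebraic differential equation. The negative statements hold for all but countably many values of the generating variable. With no assumption on the input law, the result applies to the discounted busy cycle transform of the correlated GI/G/1 queue, as a function of its idle period argument. For independent service and inter-arrival times, and all but countably many discount rates, we read off the case from the two marginal transforms. We also solve some queues whose transforms have branch points in both arguments.
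\end{abstract}

\maketitle

\section{Introduction}

The fluctuations of a random walk with increment transform $\varphi$ are encoded in the factorization
\[1-z\varphi(\xi)=K_+(z,\xi)K_-(z,\xi).\]
In a single server queue, $K_+$ describes the waiting times and $K_-$ the busy cycle. In a risk reserve process they describe the maximum loss and the time and deficit at ruin. The factors can be written as contour integrals. B\u adil\u a \cite{Badila} obtained such integrals for the busy period when each service time is arbitrarily correlated with the next inter-arrival time, extending Kingman \cite{Kingman}. He evaluated them by residues for joint transforms which are rational in one argument.

Rationality is the usual hypothesis behind exact results, see \cite{Cohen,BKNZ,BBR}. Meromorphic transforms lead to infinite products, as in Kuznetsov \cite{Kuz10}. The residue calculation breaks down when there are branch points on both sides of the contour, which already happens for gamma laws with non-integer shapes. Hackmann \cite{Hackmann} notes the same obstacle for several L\'evy processes used in finance. Yet branch points do not always prevent a formula. Doney \cite{Doney} found finite products for a dense set of stable processes, and Kuznetsov \cite{Kuz11} treated the others using the Clausen and double gamma functions.

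Our aim is to decide when a closed form exists, whatever the method used to find it. We assume that $\varphi$ is analytic on the contour outside a finite set $E$, and regard the factors as functions of $\xi$. A formula may contain arbitrary functions meromorphic in $\C\setminus E$, depending on $z$ in any way. It may also contain countably many other functions which do not depend on $z$, such as all the branches of $\varphi$. Theorem \ref{main} gives three alternatives.
\begin{itemize}
\item[(I)] The contour cuts off a finitely sheeted part of the Riemann surface of $\varphi$. Each factor is then a meromorphic function multiplied or divided by a finite product over those sheets.
\item[(II)] This fails, but $\varphi$ is algebraic over the meromorphic functions. The factors are then given by one quadrature, and they are not elementary.
\item[(III)] In all other cases the factors satisfy no algebraic differential equation, linear or not, even with the functions above as coefficients.
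\end{itemize}
The negative statements hold for all but countably many $z$.

For the busy cycle discounted at a rate $s>0$, the analyticity assumption holds automatically, with $E$ empty. So the classification covers the model of \cite{Badila} for every input law. When service and inter-arrival times are independent, Theorem \ref{indep} makes it explicit for all but countably many $s$. Case (I) occurs exactly when one of the two marginal transforms is meromorphic in the plane. Failing that, case (II) occurs exactly when both are algebraic over the meromorphic functions. This is a converse to the classical results. We show by example that it fails for correlated queues. It also fails for waiting times, where we obtain a Pollaczek--Khinchine type formula for a family of queues in which both laws can be heavy-tailed.

The closest earlier criterion we know is due to Pakovich, Roytvarf and Yomdin \cite{PRY}. They decide by monodromy when the Cauchy integral of an algebraic function is algebraic, and relate this to the theorem of Wermer and Harvey--Lawson on curves bounding holomorphic chains. The condition in (I) is of that kind. Classifications by differential nature are known for walks in the quarter plane \cite{DHRS} and for reflected Brownian motion in a wedge \cite{BEFHR}. They use the Galois theory of difference equations \cite{HS}, from which we borrow the idea, going back to H\"older and Ostrowski, of reducing a nonlinear relation to a linear one and inspecting its poles. Here there is no difference equation, and $\varphi$ need not continue beyond a neighbourhood of the contour. We work instead with the fields of meromorphic functions on the two sides of the contour.

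Section \ref{sec2} contains the trichotomy and its proof. Section \ref{sec3} applies it to the busy period, and Section \ref{sec4} works out examples.

\section{On the nature of the Wiener--Hopf factors}\label{sec2}

Let $\nu$ be a positive measure on $\R$ and $c$ a real number with $\int e^{-cx}\nu(\de x)\leq1$. Write $\Gamma=\{\real\xi=c\}$, $H_+=\{\real\xi\geq c\}$ and $H_-=\{\real\xi\leq c\}$. On these three sets define, respectively,
\[\varphi(\xi)=\int e^{-\xi x}\nu(\de x),\quad \varphi_n^+(\xi)=\int_{[0,\infty)}e^{-\xi x}\nu^{*n}(\de x),\quad \varphi_n^-(\xi)=\int_{(-\infty,0)}e^{-\xi x}\nu^{*n}(\de x),\]
where $n\geq0$. For $|z|<1$, the two halves of the harmonic measure $\sum_{n\geq1}z^n\nu^{*n}/n$ give
\[L_\pm(z,\xi)=-\sum_{n\geq1}\frac{z^n}{n}\varphi_n^\pm(\xi),\qquad K_\pm=\exp L_\pm .\]
The functions $L_\pm(z,\cdot)$ are bounded and continuous on $H_\pm$ and holomorphic inside. On $\Gamma$,
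\begin{equation}\label{WH}
\varphi_n^++\varphi_n^-=\varphi^n,\qquad L_++L_-=\log(1-z\varphi).
\end{equation}
We assume throughout that
\begin{equation}\label{A}
\text{$E\subset\C$ is a finite set and $\varphi$ is real-analytic on $\Gamma\setminus E$.}\tag{A}
\end{equation}
The components of $\Gamma\setminus E$ will be called \emph{arcs}. All derivatives are taken in $\xi$.

\subsection*{Preliminaries}

For a connected set $D$, let $\M(D)$ be the field of germs of meromorphic functions along $D$. Put
\[k=\M(\C\setminus E),\qquad \M_\pm=\M(H_\pm\setminus E),\qquad \M_e=\M(e)\ \text{ for an arc }e.\]
Restriction gives inclusions $k\subset\M_\pm\subset\M_e$. An element of $\M_+$ and an element of $\M_-$ which agree on every arc define an element of $k$. We refer to this as \emph{gluing}. By \eqref{WH}, \eqref{A} and Morera's theorem, $\varphi_n^\pm$, $L_\pm$ and $K_\pm$ belong to $\M_\pm$.

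A bar denotes algebraic closure. For each arc we fix embeddings $\Mb_\pm\subset\Mb_e$ extending the restrictions, and a relation holds \emph{on $e$} if it holds in $\Mb_e$. Differentiation extends uniquely to algebraic extensions, so it commutes with these embeddings and with conjugation. The constants of all these fields are the complex numbers. The \emph{mean trace} of an element algebraic over a field $G$ is the average of the roots of its minimal polynomial. It is $G$-linear, and it commutes with differentiation if $G$ is a differential field.

Call $\varphi$ \emph{algebroid} if on every arc it is algebraic over $k$. Call it \emph{bounding} if there are monic polynomials $\Pi_\pm\in\M_\pm[T]$ such that
\begin{equation}\label{bound}
\Pi_-(T)=(T-\varphi)\,\Pi_+(T)\quad\text{on every arc,}
\end{equation}
or such that \eqref{bound} holds with the subscripts exchanged. Geometrically, the roots of $\Pi_\pm$ form finitely sheeted surfaces over $H_\pm$, and the sheets match across $\Gamma$ except for the one carrying $\varphi$. The classical case is $\Pi_+=1$, when $\varphi$ continues meromorphically to $H_-\setminus E$. We say that $\varphi$ has \emph{type} I if it is bounding, type II if it is algebroid and not bounding, and type III otherwise.

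Let $K$ be one of the two factors. An \emph{auxiliary set} for $K$ is a countable set $V\subset\M(\Delta)$, where $\Delta$ is any domain in the half-plane of $K$ avoiding $E$. Let $k\langle V\rangle$ be the field generated by $k$, $V$ and all derivatives of elements of $V$. A function is \emph{elementary} over $k\langle V\rangle$ if, on some disc in $\Delta$, it lies in a field obtained from $k\langle V\rangle$ by successively adjoining finitely many algebraic elements, exponentials and logarithms. A function $f$ is \emph{differentially algebraic} over $k\langle V\rangle$ if $f,f',f'',\dots$ are algebraically dependent over this field.

\begin{Theorem}[\textbf{Trichotomy}]\label{main}
Assume \eqref{A}. Let $K$ be either factor and $V$ any auxiliary set for it.

{\rm(I)} Let $\varphi$ have type {\rm I}, say with the orientation \eqref{bound}. Then $\Pi_\pm$ can be chosen so that for every $|z|<1$ there is $R_z\in k$ with
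\begin{equation}\label{product}
K_+=R_z\prod_{\Pi_+(\psi)=0}(1-z\psi)^{-1},\qquad K_-=R_z^{-1}\prod_{\Pi_-(\psi)=0}(1-z\psi).
\end{equation}
If $\varphi$ is an algebraic function of $\xi$ on every arc, one can take $R_z$ rational and the $\psi$ algebraic.

{\rm(II)} Let $\varphi$ have type {\rm II}. There is an integer $m$ such that, for every $|z|<1$,
\begin{equation}\label{quad}
K_\pm'/K_\pm=\pm r+\sum_{n<m}r_n\varphi_n^\pm\qquad\text{for some }r,r_0,\dots,r_{m-1}\in k.
\end{equation}
However, $K(z,\cdot)$ is elementary over $k\langle V\rangle$ for at most countably many $z$.

{\rm(III)} Let $\varphi$ have type {\rm III}. Then $K(z,\cdot)$ is differentially algebraic over $k\langle V\rangle$ for at most countably many $z$.
\end{Theorem}

\begin{Remark}
Thus some $V$ makes $K(z,\cdot)$ elementary for all $z$ if and only if $\varphi$ is bounding. Some $V$ makes it differentially algebraic for all $z$ if and only if $\varphi$ is bounding or algebroid. Differentially algebraic functions are closed under algebraic operations, indefinite integration, and substitution into elementary, hypergeometric or Painlev\'e functions, so (III) excludes all formulas built in this way. Exceptional values of $z$ are unavoidable, since $V$ may contain countably many of the factors themselves.
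\end{Remark}

The proof uses three lemmas. The first produces the polynomials in \eqref{bound}.

\begin{Lemma}\label{weights}
Let $w_\pm:\Mb_\pm\to\C$ have finite support and be constant on conjugacy classes over $\M_\pm$. Extend them by zero to each $\Mb_e$. Suppose that
\begin{equation}\label{jump}
w_++w_-=\theta_e1_{\{\varphi\}}\quad\text{on every arc }e,
\end{equation}
where the numbers $\theta_e\in\{0,1\}$ are not all zero. Then $\varphi$ is bounding, with polynomials $\Pi_\pm$ that have no repeated roots.
\end{Lemma}

\begin{proof}
Summing \eqref{jump} over $\Mb_e$ shows that $\theta_e$ does not depend on $e$, so it equals $1$. Taking real parts, assume that $w_\pm$ are real. Fix an arc $e_0$. On it one of $w_\pm(\varphi)$ is positive, say $\tau=w_-(\varphi)>0$. The sets $Y_-=\{w_-\geq\tau\}$ and $Y_+=\{-w_+\geq\tau\}$ are finite and stable under conjugation. On every arc, $Y_+\subset Y_-\subset Y_+\cup\{\varphi\}$. The first inclusion is strict on $e_0$, so by counting it is strict on every arc. Take $\Pi_\pm=\prod_{\psi\in Y_\pm}(T-\psi)$.
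\end{proof}

Applying the lemma to the signed multiplicities of the roots in \eqref{bound}, we see that a bounding $\varphi$ always admits polynomials without repeated roots.

The second lemma provides a countable field with respect to which $z$ can be taken generic. Consider the finitely many fields $k,\M_\pm,\M_e,\M(\Delta)$, where $\Delta\subset H_+\setminus E$ is a domain, with the inclusions given by restriction.

\begin{Lemma}\label{skeleton}
These fields have countable differential subfields $k_0,F_\pm,F_e,F_\Delta$, containing any prescribed countable sets, with the following property. For each inclusion $\M_a\subset\M_b$ among the large fields, the corresponding subfields satisfy $F_a\subset F_b$, and $\M_a$ and $F_b$ are linearly disjoint over $F_a$.

Consequently, for any field $G$ with $F_a\subset G\subset\M_a$, elements of $\M_a$ are algebraically dependent over $GF_b$ if and only if they are so over $G$. An element of $\M_a$ algebraic over $G$ has the same minimal polynomial over $G$ and over $GF_b$.
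\end{Lemma}

\begin{proof}
Close the prescribed sets under restriction, differentiation and the field operations. For each finite tuple in $F_b$ which is linearly dependent over $\M_a$, add to $F_a$ the coefficients of one nontrivial relation. Repeat these two steps countably often and take unions. This proves the first part. It implies that $\M_a$ and $GF_b$ are linearly disjoint over $G$, see \cite[Ch.~VIII, Prop.~3.1]{Lang}. Applying this to monomials in the given elements proves the second part.
\end{proof}

\begin{Lemma}\label{picard}
Let $\Pi\in k[T]$ be monic with a nonconstant coefficient. Let $Z\subset\C\setminus E$ be a countable set containing the poles of the coefficients. For all but countably many $a\in\C$, the function $\Pi(a)$ vanishes at some point outside $E\cup Z$.
\end{Lemma}

\begin{proof}
The coefficients define a nonconstant holomorphic map $f$ from $\C\setminus E$ to the projective space of polynomials of degree at most $m=\deg\Pi$. The polynomials vanishing at $a$ form a hyperplane, and no point lies on more than $m$ of these hyperplanes. So only countably many of them meet $f(Z)$, and it suffices to show that $f$ omits only finitely many.

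We use the big Picard theorem in the following form \cite[\S3.10, \S6.3]{Kobayashi}: a holomorphic map of a punctured disc into $m$-dimensional projective space which omits $2m+1$ hyperplanes in general position extends over the puncture. If $f$ omits that many, it therefore extends to the Riemann sphere. The extension meets every hyperplane, so each omitted one contains a point of the finite set $f(E\cup\{\infty\})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}] The arguments are symmetric in the two half-planes, so take $K=K_+$.

\medskip\noindent\textbf{Part (I).} Constant roots of $\Pi_+$ are also roots of $\Pi_-$, and we cancel them. Then the products $Q_\pm=\prod_{\Pi_\pm(\psi)=0}(1-z\psi)$ are nonzero elements of $\M_\pm$, and $Q_-=(1-z\varphi)Q_+$ on every arc. Hence $K_+Q_+=Q_-/K_-$ on every arc. Gluing gives $R_z$ and \eqref{product}.

If $\varphi$ is algebraic on every arc, delete from both polynomials all roots transcendental over $\C(\xi)$. This preserves \eqref{bound}. Now $Q_\pm$ are algebraic functions, and $K_+$ and $1/K_-$ are bounded. So $R_z$ has at most power growth at $E\cup\{\infty\}$, and is rational.

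\medskip\noindent\textbf{Part (III).} Apply Lemma \ref{skeleton} with $V\subset F_\Delta$ and $\varphi\in F_e$ for each $e$. All but countably many complex numbers are transcendental over $k_0$. Suppose that $K_+(z,\cdot)$ is differentially algebraic over $k\langle V\rangle$ for one such $z$, and that $\varphi$ is not algebroid. We show that $\varphi$ is bounding.

\emph{Step 1: a linear relation.} For $n\geq1$ we have on every arc
\begin{equation}\label{elln}
L_+^{(n)}+L_-^{(n)}=\ell_n:=\partial_\xi^n\log(1-z\varphi)\in F_e(z)\subset kF_e.
\end{equation}
The derivatives of $K_+$ generate a field of finite transcendence degree over $kF_\Delta$. So $L_+',L_+'',\dots$ are algebraically dependent over $kF_\Delta$, and hence over $kF_+$ by Lemma \ref{skeleton}. Let $m\geq1$ be least such that $L_+',\dots,L_+^{(m)}$ are dependent over $kF_+$. By Lemma \ref{skeleton} and \eqref{elln}, the same $m$ is least for $L_+$ over each $kF_e$, for $L_-$ over each $kF_e$, and for $L_-$ over $kF_-$.

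In characteristic zero, elements of a field are algebraically independent over a subfield exactly when their K\"ahler differentials over that subfield are linearly independent \cite[Thm.~16.14]{Eisenbud}. Hence there are $c_n^\pm\in\M_\pm$, with $c_m^\pm=1$, such that
\[\sum_{n=1}^mc_n^\pm\,\de L_\pm^{(n)}=0\qquad\text{in }\Omega_{\M_\pm/kF_\pm}.\]
Map both relations to $\Omega_{\M_e/kF_e}$. There $\de L_-^{(n)}=-\de L_+^{(n)}$ by \eqref{elln}, and the differentials with $n<m$ are independent. Thus $c_n^+=c_n^-$ on every arc, and they glue to $c_n\in k$. In particular $\de c_n=0$. So $g_\pm=\sum_nc_nL_\pm^{(n)}\in\M_\pm$ satisfy $\de g_\pm=0$, which means that $g_\pm$ is algebraic over $kF_\pm$. On every arc,
\begin{equation}\label{linear}
g_++g_-=\sum_{n=1}^mc_n\ell_n.
\end{equation}

\emph{Step 2: making $z$ an indeterminate.} Choose a finite tuple $t$ in $k$ such that $(z,t)$ is algebraically independent over $k_0$, the $c_n$ are algebraic over $k_0(z,t)$, and $g_\pm$ is algebraic over $F_\pm(z,t)$. Apply to \eqref{linear} the mean trace over $F_e(z,t)$. By Lemma \ref{skeleton}, it sends $c_n$ and $g_\pm$ to their mean traces over $k_0(z,t)$ and $F_\pm(z,t)$, which do not depend on $e$. By the same lemma, $(z,t)$ is algebraically independent over $F_e$. The result is therefore an identity of rational functions in $z$ and $t$. Substitute for $t$ an integer point at which no denominator vanishes, and write $z=1/T$. We obtain $G_\pm\in\M_\pm(T)$ and $C_n\in k(T)$, with $C_m=1$, such that on every arc
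\begin{equation}\label{rational}
G_+(T)+G_-(T)=\sum_{n=1}^mC_n(T)\,\partial_\xi^n\log(T-\varphi).
\end{equation}

\emph{Step 3: the poles.} If $\psi\in\Mb_\pm$ is transcendental over $k$, then $\psi'\neq0$. Let $w_\pm(\psi)$ be the coefficient of $(T-\psi)^{-m}$ in the Laurent expansion of $G_\pm$ at $\psi$, divided by $-(m-1)!\,(\psi')^m$. For $\psi$ algebraic over $k$ put $w_\pm(\psi)=0$. The maps $w_\pm:\Mb_\pm\to\Mb_\pm$ have finite support and commute with conjugation over $\M_\pm$.

All poles of the $C_n$ are algebraic over $k$. The function $\partial_\xi^n\log(T-\varphi)$ is $-(n-1)!\,(\varphi')^n(T-\varphi)^{-n}$ plus poles of lower order at $\varphi$. So \eqref{rational} gives \eqref{jump}, with $\theta_e=1$ exactly on the arcs where $\varphi$ is transcendental over $k$. There is at least one such arc.

It remains to see that the values of $w_\pm$ are constants. The finite sets $Y_\pm=\{\psi:(w_\pm(\psi))'\neq0\}$ are stable under conjugation, and by \eqref{jump} they coincide on every arc. The polynomials $\prod_{\psi\in Y_\pm}(T-\psi)$ therefore glue to a polynomial over $k$. Since its roots are transcendental over $k$, it has none. So $Y_\pm$ are empty, and Lemma \ref{weights} shows that $\varphi$ is bounding.

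\medskip\noindent\textbf{Part (II).} \emph{Step 1: the quadrature.} Let $\Pi\in k[T]$ be the product of the distinct minimal polynomials of $\varphi$ on the arcs, and let $m=\deg\Pi$. Below, $\psi$ runs over the $m$ distinct roots of $\Pi$. Since $|\varphi|\leq1$ on $\Gamma$, none of them equals $1/z$. Let $\sum_{n<m}r_nT^n$ be the polynomial with value $-z\psi'/(1-z\psi)$ at each $\psi$. It is invariant under conjugation, so $r_n\in k$. By \eqref{WH}, on every arc
\[L_+'+L_-'=\sum_{n<m}r_n(\varphi_n^++\varphi_n^-).\]
Gluing gives \eqref{quad}.

Define $w_\pm(\psi)\in\Mb_\pm$ by the Vandermonde systems $\sum_\psi w_\pm(\psi)\psi^n=\varphi_n^\pm$, $0\leq n<m$. These maps do not depend on $z$, and they commute with conjugation over $\M_\pm$. By \eqref{WH} and \eqref{quad},
\begin{equation}\label{vander}
w_++w_-=1_{\{\varphi\}}\ \text{ on every arc},\qquad L_+'=r-\sum_\psi w_+(\psi)\frac{z\psi'}{1-z\psi}.
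\end{equation}

Suppose now that $K_+$, and hence $L_+$, is elementary over $k\langle V\rangle$ for uncountably many $z$. We show that $\varphi$ is bounding. Add the $\varphi_n^+$ to $V$, so that $L_+'\in k\langle V\rangle$. Liouville's theorem \cite{Rosenlicht} says that an element of this field which has an elementary primitive is a derivative plus a constant linear combination of logarithmic derivatives. So for each such $z$,
\begin{equation}\label{liouville}
L_+'=g_0'+\sum_{j\geq1}\gamma_j\,g_j'/g_j,\qquad g_j\in k\langle V\rangle,\quad\gamma_j\in\C,
\end{equation}
the sum being finite.

\emph{Step 2: $w_+(\psi)$ is algebraic over $k$ for every nonconstant root $\psi$.} Suppose this fails for a root $\psi_1$, with minimal polynomial $\Pi_1$ over $k$. Shrink $\Delta$ so that all roots of $\Pi$ are meromorphic on it. Apply Lemma \ref{skeleton} with $\Pi_1\in k_0[T]$ and with $F=F_\Delta$ containing $V$ and these roots. Then $F$ contains every $w_+(\psi)$, and $kF$ is the fraction field of $k\otimes_{k_0}F$.

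By Lemma \ref{picard}, we can choose $z\neq0$ satisfying \eqref{liouville} and a zero $\zeta\notin E$ of $\Pi_1(1/z)$ at which no nonzero element of $k_0$ has a zero or a pole. Evaluation at $\zeta$ embeds $k_0$ in $\C$, and this extends to $k_0(\psi_1)$ by $\psi_1\mapsto1/z$. Take a transcendence basis $x_1=w_+(\psi_1),x_2,\dots$ of $F$ over $k_0$. Let $\Lambda$ be the algebraic closure of $\C(X_1,X_2,\dots)$, where the $X_i$ are indeterminates. Extend the embedding further to $\iota:F\to\Lambda$ with $\iota(x_i)=X_i$.

The map $f\mapsto\sum_n\iota(f^{(n)})t^n/n!$ is a homomorphism of differential rings from $F$ to $\Lambda[[t]]$. On $k_0$ it agrees with the Laurent expansion $k\to\C((t))$ at $\zeta$, where $t=\xi-\zeta$. Together they define a differential homomorphism
\[k\otimes_{k_0}F\longrightarrow\Lambda((t)).\]
It is injective on $k[x_1,x_2,\dots]$, because the image of a nonzero polynomial has as its lowest coefficient a nonzero polynomial in the $X_i$. Every nonzero element of $k\otimes_{k_0}F$ satisfies an equation over $k[x_1,x_2,\dots]$ with nonzero constant term. So the homomorphism is injective, and it extends to $kF$.

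Compare the coefficients of $t^{-1}$ in the images of the two expressions for $L_+'$. From \eqref{liouville} we get an integer combination of the $\gamma_j$, which is a complex number. In \eqref{vander}, the term $r$ contributes a complex number. A root $\psi\neq\psi_1$ contributes nothing, since $\iota(\psi)\neq1/z$. The image of $1-z\psi_1$ has a simple zero, since $\iota(\psi_1')\neq0$, so $\psi_1$ contributes $X_1$. Hence $X_1\in\C$, a contradiction.

\emph{Step 3: constant weights.} Interpolate the maps $\psi\mapsto(w_+(\psi))'$ and $\psi\mapsto-(w_-(\psi))'$ by polynomials of degree less than $m$. These have coefficients in $\M_+$ and $\M_-$, and by \eqref{vander} they glue to some $J\in k[T]$.

From each irreducible factor of $\Pi$ with nonconstant roots pick one root $\psi$. By Step 2, $w_+(\psi)$ has a mean trace over $k(\psi)$, whose derivative is $J(\psi)$. By the Chinese remainder theorem, these mean traces are the values of a single polynomial $U\in k[T]$. Conjugating over $k$ gives $(U(\psi))'=J(\psi)$ for every nonconstant root.

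So $w_+(\psi)-U(\psi)$ and $w_-(\psi)+U(\psi)$ are constants for these roots. Use them as weights, and give weight zero to everything else. Then \eqref{jump} holds, with $\theta_e=1$ exactly on the arcs where $\varphi$ is nonconstant. If there is such an arc, Lemma \ref{weights} applies. Otherwise $\varphi$ is constant by continuity, and \eqref{bound} holds with $\Pi_+=1$. In both cases $\varphi$ is bounding, which contradicts type II.
\end{proof}

\section{The analysis of the busy period}\label{sec3}

Let $(B_i,A_i)$ be i.i.d.\ copies of a vector $(B,A)$ with an arbitrary law on $[0,\infty)^2$. Here $B$ is a service time and $A$ is the following inter-arrival time. Put
\[h(s_1,s_2)=\mean e^{-s_1B-s_2A},\qquad S_n=\sum_{i\leq n}(B_i-A_i),\qquad N=\inf\{n:S_n<0\}.\]
The busy period is $P=B_1+\dots+B_N$ and the idle period is $I=-S_N$. Expectations involving them are taken on $\{N<\infty\}$.

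For $s>0$, take $\nu(\de x)=\mean[e^{-sA};B-A\in\de x]$ and $0<c<s$. Then $\varphi$ becomes
\[\varphi_s(\xi)=h(\xi,s-\xi),\]
and the Spitzer--Baxter identity (\cite{Kingman}, \cite[Prop.~1]{Badila}) reads
\begin{equation}\label{cycle}
\mean\{z^Ne^{-sP-\vartheta I}\}=1-K_-(z,s-\vartheta),\qquad\real\vartheta\geq0.
\end{equation}
The choice $s=c=0$ gives instead the waiting times, which are distributed as $M_n=\max_{0\leq j\leq n}S_j$:
\begin{equation}\label{wait}
(1-z)\sum_{n\geq0}z^n\,\mean e^{-\xi M_n}=K_+(z,0)/K_+(z,\xi).
\end{equation}

For $s>0$ the function $\varphi_s$ is holomorphic in the strip $0<\real\xi<s$. So \eqref{A} holds with $E=\emptyset$, and \emph{Theorem \ref{main} classifies the transform \eqref{cycle}, as a function of $\vartheta$, for every law of $(B,A)$}. Neither the type nor the orientation in \eqref{bound} depends on $c$. Indeed, multiplying or dividing by $T-\varphi_s$ continues both polynomials across the whole strip.

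In this section $E=\emptyset$. A marginal transform is called algebroid if it is algebraic over $k=\M(\C)$.

\begin{Theorem}\label{indep}
Let $A$ and $B$ be independent, with Laplace--Stieltjes transforms $\alpha$ and $\beta$. For all but countably many $s>0$, the function $\varphi_s$ has
\begin{itemize}
\item type {\rm I} if $\alpha$ or $\beta$ extends meromorphically to $\C$;
\item type {\rm II} if neither does, but both are algebroid;
\item type {\rm III} in all other cases.
\end{itemize}
\end{Theorem}

\begin{Remark}
A law with all moments but no exponential moment does not have an algebroid transform. Otherwise the transform would have a convergent Puiseux series at $0$, and smoothness would make it a power series. So type III occurs if one of the laws is lognormal, or Weibull with shape below $1$, and the other transform is not meromorphic.
\end{Remark}

For a meromorphic germ $f$, let $Z(f)$ be the set of points over which its complete analytic continuation has an algebraic branch point. It is countable, by the Poincar\'e--Volterra theorem.

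\begin{Lemma}\label{disjoint}
Let $D$ be a vertical strip or half-plane, with or without its boundary lines. Let $f,g$ be germs at a point of $D$ which are algebraic over $\M(D)$, with $Z(f)\cap Z(g)=\emptyset$. If $f^*$ and $g^*$ are conjugates of $f$ and $g$ over $\M(D)$, then $f^*g^*$ is a conjugate of $fg$.
\end{Lemma}

\begin{proof}
Replace $D$ by a simply connected open neighbourhood on which the minimal polynomials of $f$, $g$ and $fg$ are defined. Finite extensions of $\M(D)$ correspond to connected finite branched coverings of $D$, see \cite[\S8]{Forster}. The splitting fields of $f$ and $g$ are ramified only over $Z(f)$ and $Z(g)$, respectively. Their intersection is unramified, so it equals $\M(D)$. The Galois group of their compositum is therefore the direct product of the two Galois groups.
\end{proof}

\begin{proof}[Proof of Theorem \ref{indep}]
Write $\alpha_s(\xi)=\alpha(s-\xi)$, so that $\varphi_s=\beta\alpha_s$ with $\beta\in\M_+$ and $\alpha_s\in\M_-$. If $\beta$ or $\alpha$ is meromorphic in $\C$, then $\varphi_s$ lies in $\M_-$ or $\M_+$ and is bounding. If both are algebroid, so is $\varphi_s$.

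For the converses, call $s$ \emph{admissible} if $s\notin Z(\alpha)+Z(\beta)$, that is, if $Z(\beta)\cap Z(\alpha_s)=\emptyset$. This excludes only countably many values. It suffices to prove the next two statements for admissible $s<s'$. Put $\delta=s'-s$, fix $0<c<s$, and take all germs at a point of $\Gamma$ outside $Z(\beta)\cup Z(\alpha_s)$.

\medskip
\emph{If $\varphi_s$ and $\varphi_{s'}$ are algebroid, then so are $\alpha$ and $\beta$.} Their quotient shows that $g(u)=\alpha(u)/\alpha(u+\delta)$ is algebroid. Since
\[\alpha(u)=\alpha(u+n\delta)\prod_{j=0}^{n-1}g(u+j\delta),\]
$\alpha$ is algebraic over the meromorphic functions on $\real u>-n\delta$, for every $n$. Hence $\alpha_s$ and $\beta=\varphi_s/\alpha_s$ are algebraic over $\M(D_R)$ for each strip $D_R=\{|\real\xi|<R\}$, $R>c$. By Lemma \ref{disjoint}, the degree of $\beta$ over $\M(D_R)$ is at most the degree of $\varphi_s$ over $k$. It is nondecreasing in $R$, so it is eventually constant. From then on the minimal polynomials extend one another, and they define a polynomial over $k$. Thus $\beta$ is algebroid, and so is $\alpha_s=\varphi_s/\beta$.

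\medskip
\emph{If $\varphi_s$ and $\varphi_{s'}$ are bounding with the same orientation, then $\alpha$ or $\beta$ is meromorphic in $\C$.} The substitution $\xi\mapsto s-\xi$ in $\varphi_s$ exchanges $\alpha$ with $\beta$ and reverses the orientation, and likewise for $s'$. So we may assume \eqref{bound}, without repeated roots. Let $Y_\pm$ be the root sets for $s$, so that
\[Y_-=Y_+\cup\{\beta\alpha_s\},\qquad\beta\alpha_s\notin Y_+.\]

Suppose that neither transform is meromorphic in $\C$. The germ $\beta=\varphi_s/\alpha_s$ is algebraic over $\M_-$ and does not belong to $\M_-$. It therefore has a conjugate $\beta^*\neq\beta$. Then $\beta^*\alpha_s$ lies in $Y_-$, hence in $Y_+$, and so it is algebraic over $\M_+$. The same reasoning for $s'$ shows that $\beta^*\alpha_{s'}$ is algebraic over $\M_+$.

Let $\{\real\xi<x\}$ be the largest such half-plane on which $\alpha_s$ is meromorphic, so $s\leq x<\infty$. Put $D=\{c\leq\real\xi<x+\delta\}$. Then $\alpha_{s'}\in\M(D)$ and $\alpha_s\notin\M(D)$. By the previous paragraph, $\beta^*$ is algebraic over $\M(D)$, and hence so is $\alpha_s$. Choose a conjugate $\alpha^*\neq\alpha_s$ over $\M(D)$. Conjugates are analytic continuations of one another, so $Z(\beta^*)=Z(\beta)$ and $Z(\alpha^*)=Z(\alpha_s)$.

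The set $Y_+$ is stable under conjugation over $\M(D)$, and $Y_-$ is stable over $\M_-$. Lemma \ref{disjoint} on $D$, applied to $\beta^*\alpha_s\in Y_+$, gives $\beta^*\alpha^*\in Y_+\subset Y_-$. In particular $\alpha^*$ is algebraic over $\M_-$. Lemma \ref{disjoint} on $H_-$ now gives $\beta\alpha^*\in Y_-$. This germ differs from $\beta\alpha_s$, so it lies in $Y_+$. Finally $\beta\in\M(D)$, and conjugating over $\M(D)$ gives $\beta\alpha_s\in Y_+$, a contradiction.
\end{proof}

\section{Examples}\label{sec4}

\textbf{Example 1} (Gamma laws) Let $B$ and $A$ be independent gamma variables with shapes $b,a$ and rates $\mu,\lambda$. Then $\varphi_s$ is a constant multiple of $(\mu+\xi)^{-b}(\lambda+s-\xi)^{-a}$. Different values of $s\geq0$ are related by a constant factor and an increasing affine change of $\xi$. The contour may be moved freely between the two singularities, so all $s\geq0$ give the same type. By Theorem \ref{indep}, it is I if a shape is an integer, II if both shapes are rational and neither is an integer, and III otherwise.

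This also gives a statement about the stationary waiting time. Take $s=0$ and critical rates, $b/\mu=a/\lambda$. For $0<\theta<\lambda$ put $z=1/\varphi_0(\theta)$, which decreases strictly from $1$ to $0$. Then $z\varphi_0(\theta+\xi)$ is the increment transform for the rates $\mu+\theta$ and $\lambda-\theta$, and each load in $(0,1)$ arises once. By Spitzer's identity, the stationary waiting time of this queue has transform $K_+(z,\theta)/K_+(z,\theta+\xi)$. Hence, for fixed non-integer shapes and all but countably many loads, this transform is not elementary over $\M(\C)$. If moreover one shape is irrational, it satisfies no algebraic differential equation over $\M(\C)$.

\medskip
\textbf{Example 2} (A solvable correlated queue) Let $(B,A)$ have a density proportional to
\[\frac{e^{-\mu x-\lambda y}}{\sqrt{xy}}\cosh\frac t3,\qquad\text{where }\cosh t=\frac{x+y}{|x-y|},\quad x,y,t>0.\]
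Without the last factor this is a pair of independent gamma variables of shape $1/2$, which has type II. We show that this dependence makes the busy cycle transform algebraic.

Put $\sigma=\mu+\lambda+s$ and $u=(\mu-\lambda-s+2\xi)/\sigma$. In the coordinates $x-y$ and $t$, the measure $\de x\,\de y/\sqrt{xy}$ is Lebesgue measure. Integrating over $x-y$ shows that $\sigma\varphi_s$ is a constant multiple of
\[\int_0^\infty\Big(\frac{\cosh(t/3)}{\cosh t+u}+\frac{\cosh(t/3)}{\cosh t-u}\Big)\de t=\frac{2\pi}{\sqrt3}\,\frac{\cos\tau}{\cos3\tau},\qquad u=\sin3\tau,\quad|\tau|<\frac\pi6.\]
Here we used the standard integral $\int_0^\infty\frac{\cosh at}{\cosh t+\cos\theta}\de t=\frac{\pi\sin a\theta}{\sin\pi a\,\sin\theta}$.

Let $v_-<v_0<v_+$ be the roots of $3v-4v^3=u$ for $-1<u<1$. Then $v_0=\sin\tau$, and
\[\varphi_s=\frac{\kappa}{\sigma(1-4v_0^2)},\]
where $\kappa\leq\mu+\lambda$ is fixed by $h(0,0)=1$. The root $v_0$ meets $v_+$ at $u=1$ and $v_-$ at $u=-1$, so $\varphi_s$ has a branch point on each side of $\Gamma$. But $v_+$ is holomorphic for $\real u<1$, and $v_-$ is holomorphic for $\real u>-1$.

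For $0<z<1$ and $s>0$, set
\[\eta=\tfrac12\sqrt{1-z\kappa/\sigma},\qquad\omega=3\eta-4\eta^3\in(0,1),\qquad f(v)=\frac{v^2-\eta^2}{v^2-1/4}.\]
Then $1-z\varphi_s=f(v_0)$. The cubic gives $f(v_-)f(v_0)f(v_+)=(u^2-\omega^2)/(u^2-1)$, so
\[1-z\varphi_s=\frac{u-\omega}{(u-1)f(v_+)}\cdot\frac{u+\omega}{(u+1)f(v_-)}.\]
A zero or pole of $f(v_+)$ with $\real u<1$ would require $u\in\{-1,\pm\omega\}$, and at these points $v_+>1/2$. So the first factor is holomorphic for $\real u<1$, vanishes only at $\omega$, and tends to $1$ at infinity. The second is its image under $u\mapsto-u$. Since $z\varphi_s(c)<1$, the line $\Gamma$ lies in $|\real u|<\omega$. The quotient of the first factor by $K_-$ thus extends to a bounded entire function, which tends to $1$ as $\xi\to-\infty$. By \eqref{cycle}, for $\vartheta\geq0$,
\[\mean\{z^Ne^{-sP-\vartheta I}\}=1-\frac{\omega-u}{1-u}\cdot\frac{v^2-1/4}{v^2-\eta^2},\qquad u=\frac{\mu-\lambda+s-2\vartheta}{\mu+\lambda+s},\]
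where $v$ is the largest real root of $3v-4v^3=u$. By Theorem \ref{main}, this queue has type I for every $s>0$.

\medskip
The last two examples have $c=0$ and $E=\{0\}$. In both, the restriction of $\varphi$ to the ray $\arg\xi=\pi/2$ continues to a meromorphic function $\Phi$ on the Riemann surface of the logarithm.

\begin{Lemma}\label{sector}
In this situation, $\varphi$ is bounding if and only if, for some integer $n$, the values of $\Phi$ on $\arg\xi=2\pi n-\pi/2$ are those of $\varphi$ on the lower half-axis.
\end{Lemma}

\begin{proof}
Put $\Phi_j(\xi)=\Phi(\xi e^{2\pi ij})$. If the condition holds with $n\geq1$, then \eqref{bound} holds for
\[\Pi_+=\prod_{j=1}^{n-1}(T-\Phi_j)\ \text{ on }|\arg\xi|\leq\tfrac\pi2,\qquad \Pi_-=\prod_{j=0}^{n-1}(T-\Phi_j)\ \text{ on }\tfrac\pi2\leq\arg\xi\leq\tfrac{3\pi}2.\]
Conversely, assume \eqref{bound} without repeated roots, and follow $\Phi$ counterclockwise. It starts as a root of $\Pi_-$. Unless it equals $\varphi$ on reaching the lower half-axis, it continues as a root of $\Pi_+$, and then again of $\Pi_-$. So if no $n\geq1$ works, every $\Phi_j$ with $j\geq1$ is a root of $\Pi_+$ on the upper half-axis. Two of them coincide, so the sequence is periodic and $\varphi=\Phi_0$ is a root of $\Pi_+$. It is then a double root of $\Pi_-$, a contradiction. The opposite orientation corresponds to turning clockwise, with $n\leq0$.
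\end{proof}

\textbf{Example 3} (Waiting times with two heavy tails) Let $A$ and $B$ be independent, with finite means and $d=\mean A-\mean B>0$. Suppose that $\beta(s)=f(s^{1/p})$ and $\alpha(s)=g(s^{1/q})$, where $f,g$ are rational and $p,q$ are \emph{coprime} positive integers. For $\varphi(\xi)=\beta(\xi)\alpha(-\xi)$ we have
\[\Phi(re^{i\theta})=f\big(r^{1/p}e^{i\theta/p}\big)\,g\big(r^{1/q}e^{i(\theta-\pi)/q}\big),\]
a rational function of $\xi^{1/pq}$. The condition of Lemma \ref{sector} holds for the integer $1\leq n\leq pq$ with $p\mid n$ and $q\mid n-1$.

For $0<z<1$, let $\xi_l(z)$ and $\eta_l$ be the projections to $\C$ of the zeros and poles of $1-z\Phi$ in the sector $\pi/2<\theta<2\pi n-\pi/2$, counted with multiplicity. The proof of part (I), with the polynomials of Lemma \ref{sector}, shows that $R_z$ is rational. It is finite and nonzero at $0$, and its remaining divisor is given by these points. So \eqref{wait} becomes
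\[(1-z)\sum_{m\geq0}z^m\,\mean e^{-\xi M_m}=\prod_{j=1}^{n-1}\frac{1-z\Phi(\xi e^{2\pi ij})}{1-z}\cdot\frac{\prod_l(1-\xi/\eta_l)}{\prod_l(1-\xi/\xi_l(z))},\qquad\real\xi>0.\]

Now let $z\uparrow1$. Since $\Phi=1+d\xi+o(\xi)$ at $0$, exactly $n-1$ zeros in the sector tend to $0$. Their arguments tend to $2\pi j$, $1\leq j<n$, and their projections are asymptotic to $(1-z)/d$. No zero escapes to infinity, because $\Phi(\infty)=\prob(A=B=0)<1$. No other zero tends to a boundary ray, since $\varphi(it)=1$ with $t\neq0$ would make $\varphi$ periodic. The stationary waiting time $M$ therefore satisfies
\begin{equation}\label{PK}
\mean e^{-\xi M}=\prod_{j=1}^{n-1}\frac{\Phi(\xi e^{2\pi ij})-1}{d\,\xi}\cdot\frac{\prod_l(1-\xi/\eta_l)}{\prod_l(1-\xi/\xi_l)},
\end{equation}
where the $\xi_l$ are the projections of the nonzero roots of $\Phi=1$ in the sector. For $p=1$ this is the classical formula for rational service transforms.

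For instance, \eqref{PK} holds with $n=3$ for
\[\beta(s)=\frac{1+s^{1/3}}{1+s^{1/3}+\rho s},\qquad\alpha(s)=\frac{1+s^{1/2}}{1+s^{1/2}+s},\qquad0<\rho<1.\]
These are transforms of probability laws, because $s/(1+s^\gamma)$ is a Bernstein function for $0<\gamma<1$, see \cite[Ch.~7]{SSV}. The means are $\rho$ and $1$, and both variances are infinite. By Theorem \ref{indep}, the busy cycle of the same queue has type II for all but countably many $s$. This gives a precise instance of the observation in \cite{Badila} that busy periods are harder to handle than waiting times.

\medskip
\textbf{Example 4} (L\'evy processes) Let $X$ be a L\'evy process with $\mean e^{-\xi X_1}=e^{-\Psi(\xi)}$ on the imaginary axis. Let $W_q$ be the transform of its supremum up to an independent exponential time of rate $q$. Take $\varphi=1/(1+\Psi)$. The harmonic measure is then $\int_0^\infty(e^{zt}-1)e^{-t}t^{-1}\prob(X_t\in\cdot)\,\de t$. The identity
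\[\log W_q(\xi)=\int_0^\infty e^{-qt}\,\mean[e^{-\xi X_t}-1;X_t\geq0]\,\frac{\de t}{t}\]
(see \cite[\S45]{Sato}) gives $K_+(z,\xi)/K_+(z,0)=W_1(\xi)/W_{1-z}(\xi)$. With $W_1\in V$, the negative parts of Theorem \ref{main} apply to $W_q$ for all but countably many $q\in(0,1)$.

For a strictly stable process with index $a$ and positivity parameter $\rho$, normalized as in \cite{Kuz11}, we have $\Psi=\xi^ae^{\mp i\pi a(1-\rho)}$ on the upper and lower half-axes. By Lemma \ref{sector}, the type is I exactly when $a(\rho+n-1)$ is an integer for some integer $n$. This is the condition defining Doney's classes \cite{Doney}. Outside these classes the type is II for rational $a$ and III for irrational $a$, which accounts for the two kinds of formula in \cite{Kuz11}.

For the variance gamma process, take $E=\emptyset$. Here $\Psi$ has a logarithmic branch point in each open half-plane. So $\varphi$ is algebraic over neither $\M_+$ nor $\M_-$, and the type is III.

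\medskip
\textbf{Concluding remarks} The classification concerns the dependence on the argument dual to the idle period or the waiting time. It excludes closed forms for the joint transform \eqref{cycle}, but it does not decide the nature of the single marginal $s\mapsto\mean e^{-sP}$.

The type is relative to the set $E$. In Theorem \ref{indep} this set is empty, so a transform with an essential singularity at a finite point does not count as meromorphic. Finally, in type I the zeros and poles of $R_z$ can be read off from \eqref{product}. When $\varphi$ is not algebraic, writing $R_z$ as a product over them requires growth estimates, as it does in the meromorphic case.

\begin{thebibliography}{99}

\bibitem{Badila} \c S.~E. B\u adil\u a, An extension of Hewitt's inversion formula and its application to fluctuation theory, arXiv:1508.00751 (2015).

\bibitem{BBR} E.~S. Badila, O.~J. Boxma and J.~A.~C. Resing, Queues and risk processes with dependencies, arXiv:1310.3650 (2013).

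\bibitem{BKNZ} D.~J. Bertsimas, J. Keilson, D. Nakazato and H. Zhang, Transient and busy period analysis of the GI/G/1 queue as a Hilbert factorization problem, \emph{J. Appl. Probab.} 28 (1991), 873--885.

\bibitem{BEFHR} M. Bousquet-M\'elou, A. Elvey Price, S. Franceschi, C. Hardouin and K. Raschel, On the stationary distribution of reflected Brownian motion in a wedge: differential properties, arXiv:2101.01562.

\bibitem{Cohen} J.~W. Cohen, \emph{The Single Server Queue}, 2nd ed., North-Holland, 1982.

\bibitem{Doney} R.~A. Doney, On Wiener--Hopf factorisation and the distribution of extrema for certain stable processes, \emph{Ann. Probab.} 15 (1987), 1352--1362.

\bibitem{DHRS} T. Dreyfus, C. Hardouin, J. Roques and M.~F. Singer, On the nature of the generating series of walks in the quarter plane, \emph{Invent. Math.} 213 (2018), 139--203.

\bibitem{Eisenbud} D. Eisenbud, \emph{Commutative Algebra with a View Toward Algebraic Geometry}, Springer, 1995.

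\bibitem{Forster} O. Forster, \emph{Lectures on Riemann Surfaces}, Springer, 1981.

\bibitem{Hackmann} D. Hackmann, Wiener--Hopf factorization for the normal inverse Gaussian process, arXiv:1902.08804 (2019).

\bibitem{HS} C. Hardouin and M.~F. Singer, Differential Galois theory of linear difference equations, \emph{Math. Ann.} 342 (2008), 333--377.

\bibitem{Kingman} J.~F.~C. Kingman, The use of Spitzer's identity in the investigation of the busy period and other quantities in the queue GI/G/1, \emph{J. Austral. Math. Soc.} 2 (1962), 345--356.

\bibitem{Kobayashi} S. Kobayashi, \emph{Hyperbolic Complex Spaces}, Springer, 1998.

\bibitem{Kuz10} A. Kuznetsov, Wiener--Hopf factorization and distribution of extrema for a family of L\'evy processes, \emph{Ann. Appl. Probab.} 20 (2010), 1801--1830.

\bibitem{Kuz11} A. Kuznetsov, On extrema of stable processes, \emph{Ann. Probab.} 39 (2011), 1027--1060.

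\bibitem{Lang} S. Lang, \emph{Algebra}, revised 3rd ed., Springer, 2002.

\bibitem{PRY} F. Pakovich, N. Roytvarf and Y. Yomdin, Cauchy-type integrals of algebraic functions, \emph{Israel J. Math.} 144 (2004), 221--291; arXiv:math/0312353.

\bibitem{Rosenlicht} M. Rosenlicht, Integration in finite terms, \emph{Amer. Math. Monthly} 79 (1972), 963--972.

\bibitem{Sato} K. Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.

\bibitem{SSV} R.~L. Schilling, R. Song and Z. Vondra\v cek, \emph{Bernstein Functions}, 2nd ed., De Gruyter, 2012.

\end{thebibliography}

\end{document}
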